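# Sharp limits for orthogonal tensor decomposition with spectral norm error

Claude

*Autonomous unpublished manuscript*

## Abstract

Schramm and Steurer gave a fast algorithm that decomposes a 4-tensor with orthonormal components when the error, viewed as a $d^2\times d^2$ matrix, has spectral norm at most a small constant $\varepsilon$. For symmetric errors, we determine how large this constant can be and how accurate the recovery can be, even for algorithms that may output a list of candidates.

The limit for polynomial time is $\varepsilon=1/2$, and the transition is abrupt. For every fixed $\varepsilon<1/2$, a polynomial-time algorithm lists a vector of squared correlation at least $0.86$ with each component. At $\varepsilon=1/2$, we construct a tensor on which lists of size $d^{o(\log d)}$ achieve squared correlation only $d^{-1+o(1)}$ with any component.

This lower bound is tight: time $d^{O(\log d)}$ suffices for constant correlation at every $\varepsilon<1$. More generally, two explicit curves divide the pairs (error, accuracy) into regions of complexity $d^{\Theta(1)}$, $d^{\Theta(\log d)}$ and $2^{\Theta(d)}$. All lower bounds are unconditional.

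## 1 Introduction

In robust orthogonal tensor decomposition, the input is a tensor
$$\mathbf T=\sum_{i=1}^n a_i^{\otimes 4}+\mathbf E, \tag{1.1}$$
where $a_1,\dots,a_n\in\mathbb R^d$ are orthonormal and $\mathbf E$ is chosen by an adversary. The task is to approximate the $a_i$ up to sign.

A natural measure of the error is its spectral norm $\|\mathbf E\|$ as a $d^2\times d^2$ matrix. Sum-of-squares algorithms tolerate a small constant error in this norm [BKS15, MSS16]. Schramm and Steurer [SS17] reached comparable robustness with a fast spectral algorithm, and Hopkins, Schramm and Shi [HSS19] extended the approach to overcomplete tensors. As observed in [SS17], the guarantee is qualitatively the best possible, since a constant error can move each component by a constant amount. This leaves two quantitative questions.

**Error level.** How large can $\|\mathbf E\|$ be before recovery becomes impossible?

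**Accuracy.** At a given error level, how closely can the components be approximated?

Unique recovery fails at $\|\mathbf E\|=1/2$, because the input may be the midpoint of two signals. That ambiguity is mild, since an algorithm could output both decompositions. We therefore allow a list of candidates. For 3-tensors, random contraction [MSS16] then gives constant correlation in polynomial time whenever the error has norm at most a constant below $1$ as a $d^2\times d$ matrix.

We show that 4-tensors behave differently. A single tensor can be within distance $1/2$ of $d^{\Omega(\log d)}$ unrelated orthogonal decompositions. We also show that this example is the worst possible, up to the constant in the exponent.

The closest precedents come from optimization and coding theory. Barak, Kelner and Steurer [BKS14] approximately maximize a tensor with nonnegative entries and bounded spectral norm in quasi-polynomial time. Our problem has arbitrary signs, and it requires locating every possible component. Kothari and Manohar [KM24a, KM24b] proved exponential lower bounds for 3-query locally correctable codes. For binary linear codes from designs, they showed that the dimension is at most of order the squared logarithm of the length, and that quadratic polynomials over $\mathbb F_4$ attain this order. Our example is built from the same code, and Theorem 1.3 can be viewed as a basis-free, noise-tolerant analogue of their bound.

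### 1.1 Results

Call (1.1) an *$\varepsilon$-instance* if $\mathbf E$ is symmetric and $\|\mathbf E\|\le\varepsilon$. Moment tensors are symmetric. If instead every square reshaping of $\mathbf E$ has norm at most $\varepsilon$, as in [SS17, Section 3], then symmetrizing the input gives an $\varepsilon$-instance. (With no symmetry and only one reshaping bounded, our lower bounds still apply. In that model the matrix $\frac12\mathrm{Id}$ is within $1/2$ of every signal.)

An *$(\varepsilon,\rho)$-list decoder* receives $\mathbf T$ and outputs a list of unit vectors. On every $\varepsilon$-instance, with probability at least $2/3$, each $a_i$ must satisfy $\langle a_i,b\rangle^2\ge\rho$ for some $b$ in the list. Let $L_d(\varepsilon,\rho)$ be the least list size of such a decoder, with no limit on running time.

**The three regimes.** Define
$$\rho_0(\varepsilon)=\begin{cases}\dfrac{1+\sqrt{5-4\sqrt{1+\varepsilon^2}}}{2}&\text{if }\varepsilon<1/2,\\[2mm]0&\text{if }\varepsilon\ge1/2,\end{cases}\qquad\qquad \rho_1(\varepsilon)=\sqrt{1-\varepsilon^2}.$$

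**Theorem 1.1 (List decoding with spectral norm error).** *Fix $\varepsilon,\rho\in(0,1)$. As $d\to\infty$,*
$$L_d(\varepsilon,\rho)=\begin{cases}d^{\Theta(1)}&\text{if }\rho<\rho_0(\varepsilon),\\ d^{\Theta(\log d)}&\text{if }\rho_0(\varepsilon)<\rho<\rho_1(\varepsilon),\\ 2^{\Theta(d)}&\text{if }\rho>\rho_1(\varepsilon).\end{cases}$$
*The upper bounds are attained by randomized algorithms running in time $d^{O(1)}$, $d^{O(\log d)}$ and $2^{O(d)}$, respectively.*

Thus $\rho_0(\varepsilon)$ is exactly the supremum of the squared correlations achievable in polynomial time. As $\varepsilon$ increases to $1/2$, it decreases to $0.863\ldots$ and then jumps to zero. The middle regime is narrow for $\varepsilon<1/2$, but it is nonempty for every $\varepsilon\in(0,1)$.

**The example.** The following construction causes the jump.

**Theorem 1.2 (Many decompositions at distance $1/2$).** *Let $d$ be a power of $4$. There are an explicit symmetric tensor $\mathbf T$ and a distribution on orthonormal bases $a_1,\dots,a_d$ of $\mathbb R^d$ such that $\|\mathbf T-\sum_i a_i^{\otimes4}\|=1/2$ always, and, for every unit vector $b$ and integer $t\ge1$,*
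$$\Pr\Big[\max_i\,\langle a_i,b\rangle^2\ge 4^{2t+1}/d\Big]\le d\cdot4^{-t^2}.$$

Taking $t=\lceil\sqrt{\log_4(Ld^2)}\,\rceil$ shows that, with probability at least $1-1/d$, a list of size $L$ achieves squared correlation at most $2^{O(\sqrt{\log (Ld)})}/d$. For $L=d^{o(\log d)}$, this is within a factor $d^{o(1)}$ of a random guess.

**Optimality of the example.** The matching upper bound rests on a statement about arbitrary symmetric tensors. Write $T(u,u)$ for the matrix obtained by contracting two modes of $\mathbf T$ with $u$.

**Theorem 1.3 (Covering the contractions).** *Let $\mathbf T\in(\mathbb R^d)^{\otimes4}$ be symmetric with $\|\mathbf T\|\le1$, and let $0<\eta\le1/2$. For some $C=\eta^{-O(1)}$, a randomized algorithm running in time $d^{C\log d}$ outputs a symmetric matrix $Y$ such that, for every unit vector $u$,*
$$\Pr\big[\|Y-T(u,u)\|\le\eta\big]\ge d^{-C\log d}.$$
*In particular, at most $d^{C\log d}$ of the matrices $T(u,u)$ can be pairwise more than $2\eta$ apart in spectral norm.*

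We do not treat the boundary values $\rho=\rho_0$ and $\rho=\rho_1$. Our algorithms serve to show that the lower bounds are tight, and their exponents are much larger than that of [SS17].

## 2 Preliminaries

We assume $d\ge2$. Tensors are boldface, and a symmetric 4-tensor $\mathbf T$ is identified with its square reshaping $T$. We write $T(x,y,z,w)$ for its multilinear form and $T(z,w)$ for the symmetric matrix $T(z,w,\cdot,\cdot)$. For complex arguments these are extended multilinearly, without conjugation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_H$ is the orthogonal projector onto a subspace $H$.

For real $u,x$, we have $\sum_j\|T(u,e_j)x\|^2=\|T(u,x)\|_F^2\le\|\mathbf T\|^2\|u\|^2\|x\|^2$. Hence, for unit $u$,
$$\|T(u,u)\|_F\le\|\mathbf T\|,\qquad \sum_jT(u,e_j)^2\preceq\|\mathbf T\|^2\,\mathrm{Id}.\tag{2.1}$$

The function
$$\varphi(\mu)=\sqrt{(1-\mu^2)\big(1-(1-\mu)^2\big)}$$
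satisfies $\varphi(\mu)^2=y(2+y)$ with $y=\mu(1-\mu)$. It therefore decreases strictly from $3/4$ to $0$ on $[1/2,1]$. For $\varepsilon<1/2$, the number $\rho_0(\varepsilon)$ is the solution of $\varphi(\mu)=\varepsilon$ in this interval. Since $\varphi(\mu)^2<1-\mu^2$ on $(0,1)$, we have $\rho_0<\rho_1$.

Each of our decoding algorithms outputs one vector. If it succeeds for each fixed component with probability at least $\delta$, then $\lceil\delta^{-1}\log(3d)\rceil$ independent runs form a list decoder. We treat eigendecompositions and semidefinite programs as solved exactly; the analyses have constant slack to absorb numerical error.

We use the following two lemmas. The first is a form of the random contraction analysis in [MSS16]. Both are proved in Appendix A.

**Lemma 2.1.** *Let $A_j$ be real symmetric $d\times d$ matrices with $\|\sum_jA_j^2\|\le\sigma^2$. Put $s=2\sigma\sqrt{2\log(2d)}/\eta$ and $Y=s^{-1}\sum_jg_jA_j$, where $g$ is a standard Gaussian vector. For every $h$ with $\|h\|\le1$,*
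$$\Pr\Big[\big\|Y-\textstyle\sum_jh_jA_j\big\|\le\eta\Big]\ge\tfrac14(2d)^{-8\sigma^2/\eta^2}.$$

For symmetric $Y$, let $H_\eta(Y)$ be the span of the eigenvectors whose eigenvalues exceed $2\eta$ in absolute value.

**Lemma 2.2.** *If $M,Y$ are real symmetric, $\|Y-M\|\le\eta$ and $H=H_\eta(Y)$, then $\dim H\le\|M\|_F^2/\eta^2$ and $\|M-P_HMP_H\|\le4\eta$.*

## 3 Techniques

**A symmetric substitute for the identity.** The matrix $\frac12\mathrm{Id}$ hides every signal, but its symmetrization has norm of order $d$. We need a symmetric tensor of norm $1$ that fixes $v\otimes v$ for many vectors $v$. The incidence tensor of affine lines over $\mathbb F_4$ does this. Its norm is $1$ because two points determine a line. It fixes $v\otimes v$ for every quadratic phase $v$ because quadratic polynomials sum to zero on lines.

**Why there cannot be more candidates.** Random contraction needs a bound on the $d^3\times d$ reshaping. Schramm and Steurer obtain one after discarding eigenvalues at the level of the noise. For $\varepsilon\ge1/2$, that step can discard the whole signal.

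We use a different consequence of symmetry. By (2.1), adding Gaussian noise of variance about $1/\log d$ per coordinate to *one* argument of $T(u,u)$ changes it only slightly in spectral norm. A polynomial $p$ that suppresses small eigenvalues then makes $p(T(z,u))$ bounded in Frobenius norm, on average over the noisy argument $z$.

We express the entries of $p(T(u,u))$ as quadratic forms of symmetric operators on a space of dimension $d^{O(\log d)}$. The Frobenius bound lets us restrict to a subspace on which these operators have constant matrix variance. Matrix concentration then places all the relevant matrices near a convex set of Gaussian width $O(\log d)$.

The use of many copies of a vector goes back to Kerenidis and de Wolf [KdW04]. Products of logarithmic length and the deletion of heavy rows are central to [KM24a]. Here a matrix polynomial and a spectral projection play those roles.

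**The exact polynomial-time accuracy.** Split a component as $a=b+v$, where $b$ lies in a known subspace of constant dimension. If a mixed term such as $T(b,v,v,v)$ is large, random contraction reveals more of $v$. Otherwise $\mathbf T$ looks like a direct sum on the span of $b$ and $v$. The distance from $a^{\otimes4}$ to such direct sums is $\varphi(\|b\|^2)$, which gives both the algorithm and the matching example.

## 4 Hiding many decompositions in one tensor

This section proves Theorem 1.2 and the lower bounds in Theorem 1.1.

Let $m=4^r$, index the coordinates of $\mathbb R^m$ by $\mathbb F_4^r$, and write $\mathbb F_4=\{\lambda_1,\dots,\lambda_4\}$. Let $\mathbf U$ be the average, over all permutations of the four modes, of
$$\sum_{x,y\in\mathbb F_4^r}e_{x+\lambda_1y}\otimes e_{x+\lambda_2y}\otimes e_{x+\lambda_3y}\otimes e_{x+\lambda_4y}.\tag{4.1}$$
Let $\operatorname{Tr}:\mathbb F_4\to\mathbb F_2$ be the trace. For a quadratic form $q(x)=\sum_{i\le j}q_{ij}x_ix_j$ over $\mathbb F_4$ and $c\in\mathbb F_4^r$, set
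$$v_{q,c}(x)=m^{-1/2}(-1)^{\operatorname{Tr}(q(x)+c\cdot x)}.$$
For each $q$, these $m$ vectors form an orthonormal basis, by orthogonality of characters.

**Lemma 4.1.** *We have $\|\mathbf U\|\le1$, and $U(v\otimes v)=v\otimes v$ for every $v=v_{q,c}$.*

*Proof.* Any two of the four indices in (4.1) may be prescribed arbitrarily, and they determine $(x,y)$. So every square reshaping of (4.1) is a permutation matrix, which gives $\|\mathbf U\|\le1$.

The sums of $1$, $\lambda$ and $\lambda^2$ over $\lambda\in\mathbb F_4$ all vanish. Therefore $\sum_\lambda f(x+\lambda y)=0$ whenever $\deg f\le2$. Each of the $m^2$ terms of (4.1) thus contributes $m^{-2}$ to $U(v,v,v,v)$, so $U(v,v,v,v)=1$. Equality in Cauchy–Schwarz gives $U(v\otimes v)=v\otimes v$. ∎

Next we show that no vector correlates with many of these bases. The calculation through self-dual codes is familiar from the theory of stabilizer states [GNW21].

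**Lemma 4.2.** *Fix $c$, an integer $t\ge1$, and $b\in\mathbb R^m$ with $\|b\|\le1$. For uniformly random $q$,*
$$\Pr\big[\langle b,v_{q,c}\rangle^2\ge4^{2t+1}/m\big]\le4^{-t^2}.$$

*Proof.* Let $X$ range over $r\times2t$ matrices over $\mathbb F_4$, with columns $x_1,\dots,x_{2t}$. Averaging over the coefficients of $q$ gives
$$\mathbb E\,\langle b,v_{q,c}\rangle^{2t}\le m^{-t}\sum_{X:\,XX^\top=0}\ \prod_{s=1}^{2t}|b(x_s)|.\tag{4.2}$$

The rows of each $X$ in this sum span a subspace $V\subseteq V^\perp$ of $\mathbb F_4^{2t}$. Such a subspace extends to one with $V=V^\perp$. Indeed, if $\dim V<t$, then $\dim V^\perp\ge\dim V+2$, so some $y\in V^\perp\setminus V$ has $\sum_sy_s=0$. Since $y\cdot y=(\sum_sy_s)^2=0$, we may adjoin $y$.

Fix $V=V^\perp$, and choose a set $I$ of $t$ coordinates onto which $V$ projects bijectively. A vector of $V$ supported on $I$ is orthogonal to all of $\mathbb F_4^I$, so it is zero. Hence $V$ also projects bijectively onto the complement of $I$. As $X$ ranges over matrices with rows in $V$, each of $(x_s)_{s\in I}$ and $(x_s)_{s\notin I}$ therefore takes every value exactly once. By Cauchy–Schwarz, these matrices contribute at most $\|b\|^{2t}\le1$ to the sum in (4.2).

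There are at most $\binom{2t}t4^{t^2}\le4^{t^2+t}$ subspaces of dimension $t$. So (4.2) is at most $m^{-t}4^{t^2+t}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.2.* Take $m=d$, $\mathbf T=\frac12\mathbf U$, and the basis $(v_{q,c})_c$ for random $q$. The matrix $S=\sum_cv_{q,c}^{\otimes4}$ is a projector, and $U$ is the identity on its range by Lemma 4.1. Thus $\frac12U-S$ equals $-\frac12\mathrm{Id}$ on that range and has norm at most $\frac12$ on the orthogonal complement. The probability bound follows from Lemma 4.2 and a union bound over $c$. ∎

Below $1/2$, the same tensor can hide a part of each component.

**Lemma 4.3.** *In $\mathbb R^m\oplus\mathbb R^m$, let $(e_i)$ be the standard basis of the first summand. Place $\mathbf U$ and one of the bases $(v_i)=(v_{q,c})_c$ in the second. For $\mu\in[1/2,1]$, put $\alpha=1-(1-\mu)^2$, $\beta=1-\mu^2$ and*
$$a_i=\sqrt\mu\,e_i+\sqrt{1-\mu}\,v_i,\qquad\mathbf T=\alpha\sum_ie_i^{\otimes4}+\beta\,\mathbf U.$$
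*Then $\|\mathbf T-\sum_ia_i^{\otimes4}\|=\varphi(\mu)$.*

*Proof.* The $3m$ vectors $e_i\otimes e_i$, $(e_i\otimes v_i+v_i\otimes e_i)/\sqrt2$ and $v_i\otimes v_i$ are orthonormal eigenvectors of $T$, with eigenvalues $\alpha$, $0$ and $\beta$. Put $\gamma=2\mu(1-\mu)=\alpha+\beta-1$. On the $i$th triple, the error acts as
$$\operatorname{diag}(\alpha,0,\beta)-ww^\top,\qquad w=(\mu,\sqrt\gamma,1-\mu).$$
Its characteristic polynomial is
$$\lambda(\lambda-\alpha)(\lambda-\beta)+(1-\beta)\lambda(\lambda-\beta)+\gamma(\lambda-\alpha)(\lambda-\beta)+(1-\alpha)\lambda(\lambda-\alpha)=(\lambda^2-\alpha\beta)(\lambda-\gamma).$$
On the orthogonal complement of all the triples, the error acts as $\beta U$. The lemma follows because $0\le\gamma\le\beta\le\sqrt{\alpha\beta}=\varphi(\mu)$. ∎

*Proof of the lower bounds in Theorem 1.1.* A unit vector has squared correlation at least $\rho$ with at most $1/\rho$ members of an orthonormal basis. So $L_d\ge\rho d$ always.

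Let $m=4^r$ be the largest power of $4$ with $2m\le d$, and pad with zero coordinates. In each construction below the input is fixed and the components are random, so the decoder's list is independent of the components.

Suppose $\rho>\rho_0$. If $\varepsilon\ge1/2$, use $\mathbf T=\frac12\mathbf U$ and $a_i=v_i$. Otherwise use Lemma 4.3 with $\mu=\rho_0$. In both cases choose $q$ at random. Every unit $b$ satisfies
$$|\langle b,a_i\rangle|\le\sqrt{\rho_0}+|\langle b,v_i\rangle|,$$
so success requires $|\langle b,v_i\rangle|\ge\sqrt\rho-\sqrt{\rho_0}$. Apply Lemma 4.2 with $t=\lfloor r/4\rfloor$, for which $4^{2t+1}/m\le4/\sqrt m$. For large $d$, a list of size $L$ succeeds on even one component with probability at most $Lm4^{-t^2}$. Hence $L_d\ge d^{\Omega(\log d)}$.

Suppose $\rho>\rho_1$. Take $\mathbf T=\sum_{i\le m}e_i^{\otimes4}$ and $a_i=\sqrt{\rho_1}\,e_i+\sqrt{1-\rho_1}\,v_i$, where $(v_i)$ is now a Haar-random basis of the second summand. The planes spanned by $e_i^{\otimes2}$ and $a_i^{\otimes2}$ are mutually orthogonal. On each plane the error is a difference of two rank-one projectors, with norm $\sqrt{1-\rho_1^2}=\varepsilon$. Success requires $|\langle b,v_i\rangle|\ge\delta:=\sqrt\rho-\sqrt{\rho_1}$. By concentration on the sphere, this has probability at most $2e^{-m\delta^2/2}$ for fixed $b$ and $i$. Hence $L_d\ge2^{\Omega(d)}$. ∎

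## 5 List decoding in quasi-polynomial time

In the exponential regime, a net of the sphere gives the upper bound. This section treats $\rho<\rho_1$. Throughout, $O_\eta(\cdot)$ hides a factor polynomial in $1/\eta$.

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E|g_j|^2=1$. A real polynomial $p$ is *$(\ell,B)$-bounded at* a real unit vector $u$ if
$$\mathbb E\,\big\|p\big(T(u+g/\sqrt\ell,\,u)\big)\big\|_F^2\le B.$$

Theorem 1.3 follows from two lemmas, proved in Section 5.1.

**Lemma 5.1.** *Let $\mathbf T$ be symmetric with $\|\mathbf T\|\le1$, and let $0<\eta\le1/2$. There are numbers $1\le B=O_\eta(1)$ and $1\le\ell=O_\eta(\log d)$, and an explicit set $\mathcal P$ of $O_\eta(1)$ real polynomials of degree $O_\eta(\log d)$, with the following property. For every unit $u$, some $p\in\mathcal P$ is $(\ell,B)$-bounded at $u$ and satisfies $\|p(T(u,u))-T(u,u)\|\le2\eta$.*

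**Lemma 5.2.** *Let $\mathbf T$ be symmetric, let $p$ be a real polynomial, and let $\ell,B\ge1$ and $\eta>0$. Put*
$$N=\lceil8B\ell/\eta^2\rceil,\qquad\Lambda=8B^2/\eta^2,\qquad D=\tbinom{d+N}N,\qquad\omega=\sqrt{2\Lambda\log(2D)}.$$
*There is a convex set $\mathcal K$ of symmetric $d\times d$ matrices, an explicit linear image of $\{R\in\mathbb R^{D\times D}:R\succeq0,\ \operatorname{tr}R\le1\}$, such that:*

1. *$\mathbb E\sup_{Y\in\mathcal K}\langle G,Y\rangle\le\omega$, where $G$ has independent standard Gaussian entries.*
2. *If $p$ is $(\ell,B)$-bounded at $u$, then some $Y_u\in\mathcal K$ has $\|Y_u\|_F^2\le B$ and $\|Y_u-p(T(u,u))\|_F\le\eta$.*

**Algorithm 5.3 (Sampling a contraction).**

*Input:* A symmetric tensor $\mathbf T$ with $\|\mathbf T\|\le1$, and a parameter $\eta$.

1. Choose $p\in\mathcal P$ uniformly, and form the set $\mathcal K$ of Lemma 5.2.
2. Sample a Gaussian matrix $G$, and put $s=2\omega/\eta^2$.

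*Output:* The projection $Y$ of $G/s$ onto $\mathcal K$ in Frobenius norm.

*Proof of Theorem 1.3.* Fix $u$. With probability at least $1/|\mathcal P|$, the algorithm chooses a polynomial that Lemma 5.1 provides for $u$. Condition on this, and let $Y'$ be the projection of $Y_u+G/s$ onto $\mathcal K$. The optimality condition for projections gives
$$\|Y'-Y_u\|_F^2\le\langle G,Y'-Y_u\rangle/s.$$
The right side has expectation at most $\omega/s=\eta^2/2$. So $\|Y'-Y_u\|_F\le\eta$ with probability at least $1/2$.

By Fact A.2 with shift $sY_u$, the actual output satisfies $\|Y-Y_u\|_F\le\eta$ with probability at least $\frac14e^{-s^2B}$. In that event $\|Y-T(u,u)\|\le4\eta$.

Since $N=O_\eta(\log d)$ and $D\le(d+1)^N$, both $\log D$ and $s^2B$ are $O_\eta(\log^2d)$. Forming $\mathcal K$ and projecting onto it take time $d^{O_\eta(\log d)}$. Replacing $\eta$ by $\eta/4$ proves the first claim. The second follows because the success events for matrices more than $2\eta$ apart are disjoint. ∎

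*Proof of the upper bound in Theorem 1.1 for $\rho<\rho_1$.* Fix a component $a$, and let $M=T(a,a)$. Then $\|M-aa^\top\|_F=\|E(a,a)\|_F\le\varepsilon$. Consequently $1-\varepsilon\le\|M\|_F\le2$, and
$$2a^\top Ma\ge\|M\|_F^2+1-\varepsilon^2\ge2\rho_1\|M\|_F.$$
Apply Theorem 1.3 to $\mathbf T/2$ with accuracy $\eta/2$, and double the output. With probability $d^{-O_\eta(\log d)}$, this gives $Y$ with $\|Y-M\|\le\eta$. By Lemma 2.2, the space $H=H_\eta(Y)$ then has dimension at most $4/\eta^2$, and $a^\top Ma\le\|M\|_F\|P_Ha\|^2+4\eta$. Thus
$$\|P_Ha\|^2\ge\rho_1-\frac{4\eta}{1-\varepsilon}.$$
Choose a constant $\eta$ for which the right side exceeds $\rho$. A uniformly random unit vector $b\in H$ then has $\langle a,b\rangle^2\ge\rho$ with constant probability. ∎

### 5.1 Supporting lemmas

*Proof of Lemma 5.1.* Put $J=\lceil2/\eta^2\rceil$ and $\kappa=\eta^2/(20J)$. Let $k$ be the least odd integer with $k\ge\kappa^{-2}\log(d/\kappa)$, and put $\ell=1440k/\kappa^2$.

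*The polynomials.* Define
$$\chi(y)=2^{-k}\sum_{j>k/2}\binom kj(1+y)^j(1-y)^{k-j}.$$
If $\operatorname{Re}y\le0$, then $|1+y|\le|1-y|$, so $|\chi(y)|\le|1-y^2|^{k/2}$. Also $\chi(y)+\chi(-y)=1$. On the rectangles
$$\Omega_\pm=\{s+it:\ 4\kappa\le\pm s\le1.1,\ |t|\le\kappa\}$$
we have $|t|\le|s|/4$, and hence
$$|1-y^2|^2=1-2(s^2-t^2)+(s^2+t^2)^2\le1-s^2/2\le1-8\kappa^2.$$
So $\chi$ is within $e^{-2\kappa^2k}\le(\kappa/d)^2$ of $1$ on $\Omega_+$, and within the same distance of $0$ on $\Omega_-$.

Divide $(\eta^2/2,\eta^2)$ into $J$ open intervals of length $10\kappa$. Let $\mathcal P$ consist of the polynomials $p_\theta(x)=x\,\chi(x^2-\theta)$, where $\theta$ ranges over their midpoints.

Fix $u$, and let $M=T(u,u)$. By (2.1), $\operatorname{tr}M^2\le1$, so fewer than $J$ eigenvalues of $M^2$ exceed $\eta^2/2$. Some interval therefore contains no eigenvalue. Let $\theta$ be its midpoint, and put $p=p_\theta$ and $W_0=M^2-\theta\,\mathrm{Id}$. Every eigenvalue of $W_0$ has absolute value in $[5\kappa,1]$. For a complex matrix $\Delta$, write $W=(M+\Delta)^2-\theta\,\mathrm{Id}$.

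*Small perturbations.* Suppose $\|\Delta\|\le\kappa/6$, so that $\|W-W_0\|\le\kappa/2$. The matrix $W_0$ is real symmetric, and its eigenvalues are at distance at least $\kappa$ from the boundaries of the rectangles. By the Neumann series, every matrix on the segment from $W_0$ to $W$ has its spectrum inside the rectangles and has resolvent norm at most $2/\kappa$ on their boundaries.

Consider the Riesz projector
$$\Pi=\frac1{2\pi i}\oint_{\partial\Omega_+}(y\,\mathrm{Id}-W)^{-1}\,dy.$$
Its rank is constant along the segment, so it is at most $J$. Each rectangle has perimeter less than $\pi$. Cauchy's formula for $\chi(W)$ therefore gives
$$\|\Pi\|\le1/\kappa,\qquad\|\chi(W)-\Pi\|\le(2/\kappa)(\kappa/d)^2\le\kappa/d.$$
It follows that
$$\|p(M+\Delta)\|_F\le2\|\chi(W)\|_F\le2(\sqrt J/\kappa+1).\tag{5.1}$$
For $\Delta=0$, we also get $\|p(M)-M\|\le\|M(\mathrm{Id}-\Pi)\|+\kappa\le2\eta$.

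*Large perturbations.* For arbitrary $\Delta$, put $\delta=\|\Delta\|$. Then $\|W\|\le(1+\delta)^2$ and $\|\chi(W)\|\le(1+\|W\|)^k$, so
$$\|p(M+\Delta)\|_F^2\le d\,4^k(1+\delta)^{4k+2}\le d\,4^ke^{6k\delta}.$$
Now take $\Delta=T(g,u)/\sqrt\ell$. Applying (2.1) and Fact A.1 to the real and imaginary parts gives $\Pr[\delta\ge s]\le4de^{-\ell s^2/4}$.

For $j\ge1$, the event $j\kappa/6<\delta\le(j+1)\kappa/6$ thus has probability at most $4de^{-10kj^2}$. On this event $e^{6k\delta}\le e^{kj}$. Together these events contribute at most
$$4d^2\,4^k\sum_{j\ge1}e^{-9kj}\le8d^2e^{-7k}\le1$$
to $\mathbb E\|p(M+\Delta)\|_F^2$. With (5.1), this proves the lemma for $B=4(\sqrt J/\kappa+1)^2+1$. ∎

*Proof of Lemma 5.2.* We work in the Bargmann space [Bar61]. Let $\nu$ be the measure on $\mathbb C^d$ with density $(\ell/\pi)^de^{-\ell\|z\|^2}$. Consider the real Hilbert space of entire functions in $L^2(\nu)$ with real Taylor coefficients. The monomials form an orthogonal basis, with $\|z^\alpha\|^2=\alpha!/\ell^{|\alpha|}$. In particular, on polynomials, multiplication by $z_j$ is adjoint to $\ell^{-1}\partial_j$.

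*The convex set.* Expand the entries of the matrix polynomial as
$$p(T(z,w))_{ij}=\sum_{\alpha,\beta}c^{ij}_{\alpha\beta}\,z^\alpha w^\beta,\qquad\text{and define}\qquad F_{ij}=\sum_{\alpha,\beta}c^{ij}_{\alpha\beta}\,z^\alpha(\partial/\ell)^\beta.$$
The coefficients are real and vanish unless $|\alpha|=|\beta|$. They are symmetric in $\alpha,\beta$ because $T(z,w)=T(w,z)$. Hence $F_{ij}$ preserves each space of homogeneous polynomials and is symmetric on it. Also $F_{ij}=F_{ji}$.

Let $A$ be the restriction of $\sum_{i,j}F_{ij}^2$ to the $D$-dimensional space of polynomials of degree at most $N$. Let $Q$ be the orthogonal projector onto the span of the eigenvectors of $A$ with eigenvalue at most $\Lambda$. Define
$$\mathcal K=\Big\{\big(\operatorname{tr}(R\,QF_{ij}Q)\big)_{i,j}\ :\ R\succeq0,\ \operatorname{tr}R\le1\Big\}.$$
We have $\sup_{Y\in\mathcal K}\langle G,Y\rangle\le\|\sum G_{ij}QF_{ij}Q\|$, and
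$$\sum_{i,j}(QF_{ij}Q)^2\preceq QAQ\preceq\Lambda\,\mathrm{Id}.$$
The first claim now follows from Fact A.1.

*Approximating $p(T(u,u))$.* Let $\psi(z)=\exp(\ell\,u^\top z-\ell/2)$. Completing the square shows that $|\psi|^2\,d\nu$ is the law of $u+g/\sqrt\ell$. In particular, $\|\psi\|=1$. Since $(\partial_j/\ell)\psi=u_j\psi$, we have $F_{ij}\psi=p(T(z,u))_{ij}\,\psi$. Nonconstant monomials in $g$ have mean zero, so
$$\langle\psi,F_{ij}\psi\rangle=p(T(u,u))_{ij}.$$
The boundedness assumption says exactly that $\sum_{i,j}\|F_{ij}\psi\|^2\le B$.

Let $\psi'$ be the truncation of $\psi$ to degree $N$. Since the $F_{ij}$ preserve degree, $\langle\psi',A\psi'\rangle\le B$. Since $Q$ commutes with $A$ and $Q\psi=Q\psi'$, this gives
$$\sum_{i,j}\|F_{ij}Q\psi\|^2\le B,\qquad\|\psi'-Q\psi\|^2\le B/\Lambda.$$
The degree-$j$ part of $\psi$ has squared norm $e^{-\ell}\ell^j/j!$, so $\|\psi-\psi'\|^2\le\ell/N$ by Markov's inequality. Therefore
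$$\|\psi-Q\psi\|^2\le\ell/N+B/\Lambda\le\eta^2/(4B).$$

Take $R=(Q\psi)(Q\psi)^\top$. The resulting point $Y_u\in\mathcal K$ has entries $\langle Q\psi,F_{ij}Q\psi\rangle$, so $\|Y_u\|_F^2\le B$. By the symmetry of $F_{ij}$,
$$p(T(u,u))_{ij}-(Y_u)_{ij}=\langle\psi-Q\psi,\ F_{ij}\psi+F_{ij}Q\psi\rangle.$$
Summing squares over $i,j$ gives $\|p(T(u,u))-Y_u\|_F\le2\sqrt B\,\|\psi-Q\psi\|\le\eta$. ∎

## 6 List decoding in polynomial time

It remains to treat $\varepsilon<1/2$ and $\rho<\rho_0(\varepsilon)$.

**Algorithm 6.1 (Growing a subspace).**

*Input:* An $\varepsilon$-instance $\mathbf T$, and a parameter $\eta$.

1. Find a symmetric tensor $\mathbf X$ with $\|\mathbf X-\mathbf T\|\le\varepsilon$ whose $d^3\times d$ reshaping has spectral norm at most $1$.
2. Set $H=\{0\}$, and repeat the following $\lceil\eta^{-2}\rceil$ times.
   - Choose an orthonormal basis $(f_j)$ of $H$.
   - Sample $Y$ as in Lemma 2.1 from the family of all matrices $T(f_j,e_k)$ and $X(e_j,e_k)$, with $\sigma^2=4\dim H+1$.
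   - Replace $H$ by $H+H_\eta(Y)$.
3. Choose uniformly one of the subspaces produced.

*Output:* A uniformly random unit vector of that subspace, or any unit vector if the subspace is zero.

Step 1 is a semidefinite program, and $\mathbf S=\sum_ia_i^{\otimes4}$ is feasible for it. The value of $\sigma^2$ is valid by (2.1) and the constraint on $\mathbf X$.

Fix a component $a$. Given $H$, write $b=P_Ha$ and $v=a-b$. Call $H$ *stable* if the four numbers
$$T(b,b,b,v),\qquad T(b,b,v,v),\qquad T(b,v,v,v),\qquad X(v,v,v,v)$$
all have absolute value at most $6\eta$. We show that the algorithm can reach a stable subspace, and that every stable subspace captures enough of $a$.

**Lemma 6.2.** *With probability $d^{-O_\eta(1)}$, the algorithm encounters a stable subspace of dimension $O(\eta^{-4})$.*

*Proof.* Suppose $H$ is not stable. Then $|y^\top Mv|>6\eta$ for some $y\in\{b,v\}$ and some $M\in\{T(b,b),\,T(b,v),\,X(v,v)\}$. This matrix has $\|M\|_F\le2$. It is a combination of the matrices in step 2 with a coefficient vector of norm at most $1$.

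Call the round successful if $\|Y-M\|\le\eta$. While $\dim H=O(\eta^{-4})$, Lemma 2.1 shows that this has conditional probability $d^{-O_\eta(1)}$.

In a successful round, put $H'=H_\eta(Y)$. Lemma 2.2 gives $\dim H'\le4/\eta^2$ and $6\eta<2\|P_{H'}v\|+4\eta$. Hence
$$\|P_{H+H'}a\|^2=\|b\|^2+\|P_{H+H'}v\|^2>\|b\|^2+\eta^2.$$
This increase cannot occur $\lceil\eta^{-2}\rceil$ times. So with probability $d^{-O_\eta(1)}$, every round succeeds until a stable subspace is reached. ∎

**Lemma 6.3.** *Suppose $90\eta<1/2-\varepsilon$. If $H$ is stable, then $\mu=\|P_Ha\|^2$ satisfies $\mu>1/2$ and $\varphi(\mu)\le\varepsilon+54\eta/\varepsilon$.*

*Proof.* We have $T(b,b,b,b)\le(1+\varepsilon)\mu^2$. Comparing $\mathbf T$ with $\mathbf X$ gives $T(v,v,v,v)\le\varepsilon(1-\mu)^2+6\eta$. The expansion of $T(a,a,a,a)$ has fourteen further terms, all mixed. Thus
$$1-\varepsilon\le T(a,a,a,a)\le\tfrac32\mu^2+\tfrac12(1-\mu)^2+90\eta=\tfrac12+\mu(2\mu-1)+90\eta.$$
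This forces $\mu>1/2$.

For the second claim, consider
$$\xi=a\otimes a-v\otimes v,\qquad\zeta=a\otimes a-b\otimes b.$$
These vectors satisfy
$$\|\xi\|^2=\langle\xi,a\otimes a\rangle=1-(1-\mu)^2,\qquad\|\zeta\|^2=\langle\zeta,a\otimes a\rangle=1-\mu^2.$$
Every other component is orthogonal to $a$, so
$$\xi^\top S\zeta=\varphi(\mu)^2+\sum_{a_i\ne a}\langle a_i,v\rangle^2\langle a_i,b\rangle^2\ge\varphi(\mu)^2.$$
On the other hand, stability gives
$$\xi^\top T\zeta=2T(b,b,b,v)+5T(b,b,v,v)+2T(b,v,v,v)\le54\eta.$$
Since $\|\xi\|\|\zeta\|=\varphi(\mu)$ and $\|\mathbf T-\mathbf S\|\le\varepsilon$, we obtain $\varphi(\mu)^2\le\varepsilon\varphi(\mu)+54\eta$. If $\varphi(\mu)>\varepsilon$, dividing by $\varphi(\mu)$ gives the claim; otherwise it is immediate. ∎

*Proof of the upper bound in Theorem 1.1 for $\rho<\rho_0$.* The function $\varphi$ is continuous and strictly decreasing on $[1/2,1]$, and $\varphi(\rho_0)=\varepsilon$. By Lemma 6.3, for a small enough constant $\eta$, every stable subspace has $\|P_Ha\|^2\ge(\rho+\rho_0)/2$. By Lemma 6.2, Algorithm 6.1 selects such a subspace of constant dimension with probability $d^{-O(1)}$. Its output then has squared correlation at least $\rho$ with $a$ with constant probability. Polynomially many repetitions give the list decoder, which completes the proof of Theorem 1.1. ∎

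## A Useful tools

**Fact A.1** ([Tro15, Theorem 4.1.1]). *Let $A_j$ be real symmetric $D\times D$ matrices with $\|\sum_jA_j^2\|\le\sigma^2$, and let $Z=\sum_jg_jA_j$ for a real standard Gaussian vector $g$. Then*
$$\mathbb E\|Z\|\le\sigma\sqrt{2\log(2D)},\qquad\Pr[\|Z\|\ge s]\le2De^{-s^2/(2\sigma^2)}.$$

**Fact A.2.** *Let $g$ be a real standard Gaussian vector. If $\Pr[g+h\in\mathcal A]\ge1/2$, then $\Pr[g\in\mathcal A]\ge\frac14e^{-\|h\|^2}$.*

*Proof.* The density of $g+h$ relative to that of $g$ has second moment $e^{\|h\|^2}$. By Cauchy–Schwarz, $\Pr[g+h\in\mathcal A]^2\le e^{\|h\|^2}\Pr[g\in\mathcal A]$. ∎

*Proof of Lemma 2.1.* If $g$ is replaced by $g+sh$, the error becomes $\|\sum_jg_jA_j\|/s$. By Fact A.1 its mean is at most $\eta/2$, so it is at most $\eta$ with probability at least $1/2$. Now apply Fact A.2. ∎

*Proof of Lemma 2.2.* Each vector $f$ in an orthonormal eigenbasis of $Y$ on $H$ has $|f^\top Mf|>\eta$. The squares of these numbers sum to at most $\|M\|_F^2$, which bounds $\dim H$. Finally,
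$$\|M-P_HMP_H\|\le\|Y-P_HYP_H\|+2\|Y-M\|\le4\eta.\qquad∎$$
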